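\documentclass[9pt,technote]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\He}{\mathrm{H}}

\begin{document}

\title{Sharp Bounds on the Variances of Sample Eigenvalues in Array Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The performance analysis of minimum description length (MDL) source enumeration by Haddadi \emph{et al.} uses the premise that a sample eigenvalue with a larger mean has a larger variance. We determine what holds in its place, for $L$ sensors, $n\ge L$ snapshots and white circular Gaussian noise. First, no signal independent of the noise, deterministic or random, can reduce the variance of any ordered sample eigenvalue below its noise-only value. This bound is exact for every $n\ge L$ and needs no separation of the eigenvalues. Second, for Gaussian signals and large $n/L$, we find the sharp range of each normalized variance over all correlation matrices. Third, for Gaussian signals and as $L$ and $n/L$ tend to infinity, a smaller eigenvalue can have $(2+o(1))L/\log L$ times the variance of a larger one, and no more.
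\end{abstract}

\section{Introduction and Preliminaries}

MDL \cite{wax} counts the sources seen by an array by comparing the ordered eigenvalues $l_1\ge\cdots\ge l_L$ of the sample correlation matrix. Predicting its errors therefore requires the variances of these eigenvalues. Haddadi \emph{et al.} \cite{haddadi} built an accurate approximation of the missed detection probability on the formulas
\begin{equation}
\label{eq:classical}
\Var(l_i)\simeq\frac{\lambda_i^2}{n},\qquad
\Var(l_i)\simeq\frac{2\lambda_i\sigma^2-\sigma^4}{n}
\end{equation}
for stochastic and deterministic signals, respectively. Both need the population eigenvalue $\lambda_i$ to be well separated from the others. To cover the remaining eigenvalues, \cite[Sec.~III-A]{haddadi} relies on a general premise: for signal and noise eigenvalues alike, the variance grows with the mean. The premise is supported there by simulations and by the shape of the Mar\v{c}enko--Pastur density. It is one of two reasons given for treating the noise power estimate as a constant.

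Rigorous results are available in particular regimes. Fixed correlation matrices with $n\to\infty$ are treated in \cite{lawley,anderson}, and the largest eigenvalue with finitely many sources in large arrays in \cite{bbp}. Without sources, the fluctuations are known at the edge \cite{tw} and in the bulk \cite{gustavsson,su}, and upper bounds on the variances are given in \cite{dallaporta,dallaporta2}. For an arbitrary deterministic matrix added to a Gaussian Hermitian one, the estimates of \cite{aizenman} imply a lower bound on the variances. That bound does not depend on the index, and it is smaller than the bulk variance by a factor of order $\log L$. Stochastic monotonicity of the eigenvalues in the signal strength goes back to \cite{perlman} and was recently proved for real noncentral Wishart matrices in \cite{monotone}. It orders the means but does not order the variances.

In this correspondence, we give the best possible lower bound valid for all signals: every ordered eigenvalue has its least variance when no source is present (Theorem~\ref{th:floor}). For Gaussian signals and large $n/L$, we then show that the first formula in \eqref{eq:classical} is the upper end of a range whose lower end is the noise-only value (Theorem~\ref{th:range}). It follows that the premise of \cite{haddadi} is false, and that for large $L$ and $n/L$ its worst failure is by the factor $2L/\log L$ (Theorem~\ref{th:order}). We know of no earlier finite-size comparison of this kind, even for the largest eigenvalue.

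The proofs use Caffarelli's contraction theorem \cite{caffarelli,chewi} and H\"ormander's $L^2$ method in the form given in \cite{cfm}. The contraction theorem was used earlier to compare expectations of convex functions \cite{harge} and spectra of diffusion operators \cite{milman}. Used directly, it bounds a variance by a Lipschitz constant, which loses a factor $L/\log L$ in the bulk. We instead carry a Cram\'er--Rao certificate from one distribution to the other through the contraction. Nothing is lost in this step, because the contraction preserves eigenvectors.

The data are
\begin{equation}
\label{eq:model}
\m X=\m A\m S+\m V\in\mathbb C^{L\times n},\qquad n\ge L,
\end{equation}
where $\m A$ is the steering matrix of $d$ sources. The noise $\m V$ has i.i.d.\ circular Gaussian entries of variance $\sigma^2$ and is independent of the signal $\m S$. The $l_i$ are the eigenvalues of $\hat{\m R}=n^{-1}\m X\m X^\He$, and the noise power estimate of MDL is $a_d=(l_{d+1}+\cdots+l_L)/(L-d)$. We write $\Var_0$ for a variance computed with $\m S=\m 0$.

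In the \emph{deterministic} model, $\m S$ is fixed. In the \emph{stochastic} model, the columns of $\m X$ are i.i.d.\ circular Gaussian with correlation matrix $\m R=\m A\m P\m A^\He+\sigma^2\m I$, whose eigenvalues are $\lambda_1\ge\cdots\ge\lambda_L>0$. Every positive definite $\m R$ has this form with $d<L$.

We denote the operator norm by $\|\cdot\|$ and the Frobenius norm by $|\cdot|$. The letter $C$ stands for absolute constants that may change from line to line.

\section{Variances of the Eigenvalues}

\subsection{A Comparison Lemma}

Let $\mathcal E$ be one of two real Euclidean spaces, with inner product $\langle\m X,\m Y\rangle=\operatorname{Re}\tr(\m X^\He\m Y)$:
\begin{itemize}
\item the Hermitian $L\times L$ matrices, with the symmetries $\m X\mapsto\m U\m X\m U^\He$ and the eigenvalues $x_1\ge\cdots\ge x_L$;
\item the complex $L\times n$ matrices, with the symmetries $\m X\mapsto\m U\m X\m U'$ and the singular values $x_1\ge\cdots\ge x_L$.
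\end{itemize}
Here $\m U$ and $\m U'$ are unitary. Put $\m x=(x_1,\ldots,x_L)$.

\begin{lemma}
\label{lem:compare}
Let $P$ and $Q$ be probability measures on $\mathcal E$ that are invariant under the symmetries and have finite second moments. Suppose that their densities are $e^{-\Phi}$ and $e^{-\Psi}$, where $\Phi$ and $\Psi$ are smooth and
\begin{equation}
\label{eq:hess}
\nabla^2\Phi\preceq\kappa\m I\preceq\nabla^2\Psi
\end{equation}
for some $\kappa>0$. Then
\begin{equation}
\label{eq:loewner}
\Cov_P(\m x)\succeq\Cov_Q(\m x).
\end{equation}
Moreover, $P$ and $Q$ can be coupled so that every gap $x_j-x_k$, $j<k$, is at least as large under $P$ as under $Q$.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:compare}.
\end{IEEEproof}

\subsection{Arbitrary Signals}

\begin{theorem}
\label{th:floor}
In \eqref{eq:model}, let the signal be deterministic, or random with any distribution independent of $\m V$. Then for all $n\ge L$ and all $c_1,\ldots,c_L\ge0$,
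\begin{equation}
\label{eq:floor}
\Var\Big(\sum_i c_il_i\Big)\ge\Var_0\Big(\sum_i c_il_i\Big).
\end{equation}
In particular, $\Var(l_i)\ge\Var_0(l_i)$ for every $i$, and $\Var(a_d)\ge\Var_0(a_d)$. With $\sqrt{l_i}$ in place of $l_i$, \eqref{eq:floor} holds for coefficients of any sign.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:floor}.
\end{IEEEproof}

Equality holds at $\m S=\m 0$, so no larger bound is valid for all signals. The theorem covers weak, coherent and closely spaced sources, in any number.

\subsection{Stochastic Signal Model}

The bound \eqref{eq:floor} is in units of the noise power. We now give a bound in units of $\lambda_i$. Let $\m H$ be the $L\times L$ Hermitian matrix with density proportional to $\exp(-\tr\m H^2/2)$, the Gaussian unitary ensemble. Define
\begin{equation}
v_{L,i}\triangleq\Var\big(x_i(\m H)\big),\qquad
\epsilon\triangleq\sqrt{\frac{L+\log n}{n}}.
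\end{equation}

\begin{theorem}
\label{th:range}
There are absolute constants $C,\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$, then in the stochastic model, for every positive definite $\m R$ and every $i$,
\begin{equation}
\label{eq:range}
(1-C\epsilon)\,v_{L,i}\le\frac{n\Var(l_i)}{\lambda_i^2}\le1+C\epsilon.
\end{equation}
If $\m R=\sigma^2\m I$, the middle term is at most $(1+C\epsilon)v_{L,i}$.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:range}.
\end{IEEEproof}

The constants depend neither on the eigenvalue gaps nor on the condition number of $\m R$. As $n\to\infty$, a separated eigenvalue attains the upper end by \eqref{eq:classical}, and noise alone attains the lower end. The size of the lower end follows from known results.

\begin{lemma}
\label{lem:gue}
Let $L\to\infty$ and $m=\lfloor L/2\rfloor$. Then
\begin{gather}
\label{eq:vmin}
\min_i v_{L,i}\sim v_{L,m}\sim\frac{\log L}{2L},\\
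\label{eq:gap}
E\big(x_{m-1}(\m H)-x_m(\m H)\big)^2=o\Big(\frac{\log L}{L}\Big),
\end{gather}
and $\liminf L^{1/3}v_{L,L}>0$.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:gue}.
\end{IEEEproof}

Theorem \ref{th:floor}, the noise-only case of Theorem \ref{th:range}, and \eqref{eq:vmin} together give the following.

\begin{corollary}
Let $L\to\infty$ and $n/L\to\infty$. The least value of $\Var(l_i)$, over all indices $i$ and all signals independent of the noise, is
\begin{equation}
(1+o(1))\,\frac{\sigma^4\log L}{2nL}.
\end{equation}
\end{corollary}

\section{Ordering of the Variances}

The means of the $l_i$ decrease with $i$. In the stochastic model, the premise of \cite{haddadi} therefore says that
\begin{equation}
\Gamma(L,n)\triangleq\sup_{\m R\succ\m 0}\ \max_{i<j}\ \frac{\Var(l_j)}{\Var(l_i)}
\end{equation}
is at most one.

\begin{theorem}
\label{th:order}
Let $L\to\infty$ and $n/L\to\infty$. Then
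\begin{equation}
\label{eq:Gamma}
\Gamma(L,n)=(2+o(1))\,\frac{L}{\log L}.
\end{equation}
This value is attained asymptotically by $L-1$ sources whose signal eigenvalues all equal $(1+\sqrt\epsilon\,)\sigma^2$. With no sources, $\Var_0(l_L)/\Var_0(l_{\lfloor L/2\rfloor})$ is at least a positive constant times $L^{2/3}/\log L$.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:order}.
\end{IEEEproof}

The variances are continuous in $\m R$, so \eqref{eq:Gamma} is unchanged if the signal eigenvalues are required to be distinct, as in \cite{haddadi}.

The argument in \cite{haddadi} uses the decay of the Mar\v{c}enko--Pastur density toward its upper edge. For $n>L$ that density also vanishes at its lower edge, so the smallest eigenvalues fluctuate more than the central ones. Our examples concern individual eigenvalues. They do not contradict the conclusion of \cite{haddadi} that the average $a_1$ has a small variance.

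\section{Examples}

In this section, two cases with $L=3$ are worked out in closed form.

First consider noise alone. The trace of $\m H$ is independent of its traceless part. In polar coordinates, the ordered eigenvalues of the traceless part are
\[
\rho\sqrt{\tfrac23}\,\Big(\cos(\phi+\tfrac\pi6),\ \sin\phi,\ -\cos(\phi-\tfrac\pi6)\Big),
\]
where $\rho^2\sim\chi^2_8$, and $\phi$ is independent of $\rho$ with density $(6/\pi)\cos^2 3\phi$ on $|\phi|\le\pi/6$. Integration gives $Ex_1=27/(8\sqrt\pi)$ and
\begin{align}
v_{3,2}&=3-\frac{9\sqrt3}{2\pi}\simeq0.519,\\
v_{3,1}=v_{3,3}&=3+\frac{9\sqrt3}{4\pi}-\frac{729}{64\pi}\simeq0.615.
\end{align}
By Theorem \ref{th:range}, for large $n$ the smallest eigenvalue has about $18\%$ more variance than the middle one. Thus the premise already fails with three sensors and no source.

Next take $\m R=\sigma^2\operatorname{diag}(2,1,1)$, for which $n\Var(l_1)\to4\sigma^4$. Add a second source, so that $\m R=\sigma^2\operatorname{diag}(2,2,1)$. The classical limit theorem for a double eigenvalue (see \cite{anderson} for its real form) gives
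\[
n\Var(l_1)\to4\sigma^4v_{2,1},\qquad v_{2,1}=2-\frac4\pi\simeq0.727.
\]
So the second source lowers the variance of $l_1$. The noise-only baseline in Theorem \ref{th:floor} cannot be replaced by an arbitrary weaker scenario.

\section{Conclusion}

In white circular Gaussian noise, sources independent of the noise never lower the variance of an ordered sample eigenvalue below its noise-only value. Within one scenario, however, a larger mean does not imply a larger variance. For Gaussian signals with $L$ and $n/L$ large, the order can be reversed by the factor $2L/\log L$, and this is the worst case. We have not determined the worst factor when $n$ is comparable to $L$, or under the deterministic model.

\appendices

\section{Proof of Lemma \ref{lem:compare}}
\label{app:compare}

Call $\m X\in\mathcal E$ \emph{regular} if the $x_j$ are distinct and, in the rectangular case, positive. Almost every matrix is regular. A regular matrix is $\m X=\sum_jx_j\m E_j(\m X)$, where $\m E_j$ is the outer product of the $j$th unit eigenvector with itself, or of the $j$th pair of singular vectors. The $\m E_j$ are orthonormal, and $\nabla x_j=\m E_j$.

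\emph{The contraction.} Caffarelli's theorem \cite{caffarelli,chewi} states that, under \eqref{eq:hess}, there is a convex function $\varphi$ whose gradient $T=\nabla\varphi$ is $1$-Lipschitz and carries $P$ to $Q$. The gradient of a convex function that carries $P$ to $Q$ is unique. Hence $T$ commutes with the symmetries, and $\varphi$ is invariant.

So $\varphi(\m X)=\psi(\m x)$, where $\psi$ is the restriction of $\varphi$ to real diagonal matrices. The function $\psi$ is convex and has a $1$-Lipschitz gradient. It is unchanged by permutations of the coordinates and, in the rectangular case, by changes of sign. At a regular $\m X$,
\[
T(\m X)=\sum_jt_j\m E_j(\m X),\qquad \m t=\nabla\psi(\m x).
\]
Compare $\m x$ with the vector obtained by exchanging $x_j$ and $x_k$. Since $\nabla\psi$ is monotone and $1$-Lipschitz,
\begin{equation}
\label{eq:gaps}
0\le t_j-t_k\le x_j-x_k,\qquad j<k.
\end{equation}
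In the rectangular case, changing the sign of $x_j$ gives in the same way
\begin{equation}
\label{eq:shrink}
0\le t_j\le x_j.
\end{equation}
The matrix $T(\m X)$ has law $Q$, so it is almost surely regular. Therefore
\begin{equation}
\label{eq:frames}
x_j(T\m X)=t_j,\qquad\m E_j(T\m X)=\m E_j(\m X)
\end{equation}
almost surely, and \eqref{eq:gaps} proves the coupling statement.

We also need that $|T(\m X)|\to\infty$ as $|\m X|\to\infty$. The range of $T$ is dense, so the convex conjugate of $\varphi$ is finite everywhere, and $\varphi$ grows faster than linearly. The claim follows from $\langle T(\m X),\m X\rangle\ge\varphi(\m X)-\varphi(\m 0)$.

\emph{An information inequality.} For a compactly supported Lipschitz vector field $F$ on $\mathcal E$, with Jacobian $DF$, put
\[
\delta F=\langle\nabla\Phi,F\rangle-\operatorname{div}F.
\]
Let $f\in L^2(P)$ be locally Lipschitz. Integration by parts gives $E_P\,\delta F=0$, $E_P(f\,\delta F)=E_P\langle\nabla f,F\rangle$, and
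\begin{equation}
\label{eq:bochner}
E_P(\delta F)^2=E_P\big[\tr(DF\,DF)+\langle\nabla^2\Phi\,F,F\rangle\big].
\end{equation}
The last identity is obtained first for smooth $F$ and then by mollification. Its right-hand side is at most $E_P(|DF|^2+\kappa|F|^2)$. Expanding $\Var_P(f-\delta F)\ge0$, we get
\[
\Var_P f\ge2E_P\langle\nabla f,F\rangle-E_P\big(|DF|^2+\kappa|F|^2\big).
\]
Take $F=G\circ T$, with $G$ smooth and compactly supported. Then $F$ is Lipschitz and compactly supported. Since $\|DT\|\le1$, we have $|DF|\le|DG|\circ T$ almost everywhere. Hence
\begin{equation}
\label{eq:key}
\Var_Pf\ge2E_P\langle\nabla f,G\circ T\rangle-E_Q\big(|DG|^2+\kappa|G|^2\big).
\end{equation}

\emph{Choice of the field.} Let $f=\sum_jc_jx_j$ with real $c_j$. By \eqref{eq:frames}, $\nabla f(\m X)=\nabla f(T\m X)$. So the first term in \eqref{eq:key} equals $2E_Q\langle\nabla f,G\rangle$.

Take $G=\nabla u$ with $u\in C_c^\infty$, and put $\mathcal Lu=\Delta u-\langle\nabla\Psi,\nabla u\rangle$. Then $E_Q\langle\nabla f,G\rangle=-E_Q(f\mathcal Lu)$. Identity \eqref{eq:bochner} for $Q$, together with \eqref{eq:hess}, shows that
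\[
E_Q\big(|DG|^2+\kappa|G|^2\big)\le E_Q(\mathcal Lu)^2.
\]
Therefore
\begin{align}
\Var_Pf&\ge-2E_Q(f\mathcal Lu)-E_Q(\mathcal Lu)^2\nonumber\\
&=\Var_Qf-E_Q\big(f-E_Qf+\mathcal Lu\big)^2.
\label{eq:last}
\end{align}

The functions $\mathcal Lu$ are dense among the centered functions in $L^2(Q)$; we recall the argument of \cite{cfm}. If $h\in L^2(Q)$ is orthogonal to all of them, then $h$ is smooth and $\mathcal Lh=0$, by elliptic regularity. It follows that $E_Q|\nabla(\chi h)|^2=E_Q(h^2|\nabla\chi|^2)$ for all $\chi\in C_c^\infty$. Take cutoffs $\chi$ that equal one on growing balls and whose gradients tend uniformly to zero. This shows that $h$ is constant.

The last term in \eqref{eq:last} can thus be made arbitrarily small, which proves \eqref{eq:loewner}.

\section{Proof of Theorem \ref{th:floor}}
\label{app:floor}

A variance is at least the mean of the conditional variance given $\m S$. So we may assume that $\m M=\m A\m S$ is fixed. Rescale so that the real and imaginary parts of the noise entries are standard normal. The $l_i$ are then a fixed multiple of the $x_i^2$.

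Let $Q$ be the law of $\m V$. Let $P$ be the law of $\m U\m M\m U'+\m V$, where $\m U$ and $\m U'$ are independent uniformly distributed unitary matrices. The singular values under $P$ have the same law as those of $\m M+\m V$. The density of $P$ is proportional to
\[
e^{-|\m X|^2/2}\;E\exp\langle\m X,\m U\m M\m U'\rangle.
\]
The second factor is smooth and log-convex, so \eqref{eq:hess} holds with $\kappa=1$. Lemma \ref{lem:compare} now gives the statement on $\sqrt{l_i}$.

Let $f=\sum_jc_jx_j^2$ with $c_j\ge0$. Its gradient changes under $T$, and we need a sign to control the change.

\emph{Monotonicity.} We show that $Ef(\m N+\sqrt s\,\m V)$ is nondecreasing in each singular value of $\m N$, for every $s>0$. We use the usual comparison argument for Dyson's Brownian motion; see \cite[Lemma 4.3.6]{agz}.

A complex matrix Brownian motion started at a regular matrix stays regular. Its singular values satisfy $dx_j=dB_j+b_j(\m x)\,ds$, with independent standard Brownian motions $B_j$ and \cite{konig}
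\[
b_j(\m x)=\frac{2(n-L)+1}{2x_j}+\sum_{k\ne j}\frac{2x_j}{x_j^2-x_k^2}.
\]
On the convex set $x_1>\cdots>x_L>0$, the drift is smooth, and for $k\ne j$
\[
\frac{\partial b_j}{\partial x_k}=\frac{4x_jx_k}{(x_j^2-x_k^2)^2}>0.
\]
Drive two solutions by the same $B_j$. Their difference solves a linear differential equation whose coefficient matrix is continuous in time and has nonnegative off-diagonal entries. A difference that starts with nonnegative coordinates therefore keeps them. Since $f$ is nondecreasing in each $x_j$, the claim follows.

\emph{Choice of the field.} Put
\[
f_s(\m X)=Ef\big(e^{-s}\m X+\sqrt{1-e^{-2s}}\,\m V\big),\qquad
G=\int_0^\infty\nabla f_s\,ds.
\]
Each $f_s$, $s>0$, is smooth, invariant, and nondecreasing in the singular values. Hence $G=\sum_jg_j\m E_j$ at regular matrices, with all $g_j\ge0$.

If $f=\sum_kf^{(k)}$ is the Hermite expansion of $f$, then $G=\sum_{k\ge1}\nabla f^{(k)}/k$. Consequently
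\begin{equation}
\label{eq:hermite}
E_Q\big(|DG|^2+|G|^2\big)=E_Q\langle\nabla f,G\rangle=\Var_Qf.
\end{equation}
Smooth compactly supported fields are dense in the Gaussian Sobolev norm on the left of \eqref{eq:hermite}. The right-hand side of \eqref{eq:key} is continuous in this norm, because $\nabla f\in L^2(P)$. So \eqref{eq:key} holds for this $G$.

By \eqref{eq:shrink} and \eqref{eq:frames},
\begin{align*}
\langle\nabla f(\m X),G(T\m X)\rangle&=\sum_j2c_jx_j\,g_j(T\m X)\\
&\ge\sum_j2c_jt_j\,g_j(T\m X)=\langle\nabla f,G\rangle(T\m X).
\end{align*}
Substituting this and \eqref{eq:hermite} in \eqref{eq:key} gives $\Var_Pf\ge2\Var_Qf-\Var_Qf$, which is \eqref{eq:floor}.

\section{Proof of Theorem \ref{th:range}}
\label{app:range}

Put $\tau=\epsilon\sqrt n=\sqrt{L+\log n}$. Write
\[
\hat{\m R}=\m R^{1/2}\m B\m R^{1/2},\qquad\m B=\m I+\m Y/\sqrt n,
\]
where $n\m B$ is a complex Wishart matrix with $n$ degrees of freedom and identity covariance. We first fix a large absolute constant $K$, and then take $\epsilon_0$ small in terms of $K$.

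The standard bound for sample covariance matrices \cite[Thm.~4.6.1]{vershynin}, applied to the stacked real and imaginary parts, gives for large $K$
\begin{equation}
\label{eq:tail}
\begin{gathered}
\Pr(\|\m Y\|>K\tau)\le n^{-10},\\
E\|\m Y\|\le K\tau,\qquad E\|\m Y\|^4\le C\tau^4.
\end{gathered}
\end{equation}

\emph{A modified ensemble.} On $\m Y\succ-\sqrt n\,\m I$, the density of $\m Y$ is proportional to $\exp(-\tr p(\m Y))$, where
\[
p(y)=\sqrt n\,y-(n-L)\log(1+y/\sqrt n).
\]
Here $p''(y)=(1-L/n)(1+y/\sqrt n)^{-2}$, so $|p''-1|\le C\epsilon$ for $|y|\le2K\tau$. Applying a smooth cutoff to $p''-1$, we obtain a smooth $\tilde p$ that equals $p$ on $[-K\tau,K\tau]$ and satisfies $|\tilde p''-1|\le C\epsilon\le1/2$ on the whole line.

Let $\tilde{\m Y}$ have density proportional to $\exp(-\tr\tilde p(\tilde{\m Y}))$. The trace of a convex function of a Hermitian matrix is convex. Hence
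\begin{equation}
\label{eq:pinch}
(1-C\epsilon)\m I\preceq\nabla^2\tr\tilde p\preceq(1+C\epsilon)\m I.
\end{equation}

We check that $\tilde{\m Y}$ also satisfies \eqref{eq:tail}, using only the bound $\nabla^2\tr\tilde p\succeq\m I/2$, so that the choice of $K$ is not circular. The minimizer of $\tilde p$ is $y_0=-L/\sqrt n$. Strong convexity and integration by parts give
\[
E|\tilde{\m Y}-y_0\m I|^2\le2E\langle\nabla\tr\tilde p(\tilde{\m Y}),\tilde{\m Y}-y_0\m I\rangle=2L^2.
\]
So $E|\tr\tilde{\m Y}|/L\le3\sqrt L$. By the coupling in Lemma \ref{lem:compare}, the gaps of $\tilde{\m Y}$ are dominated by those of $\sqrt2\,\m H$. Therefore
\[
E\|\tilde{\m Y}\|\le2\sqrt2\,E\|\m H\|+3\sqrt L\le C\sqrt L.
\]
The operator norm is $1$-Lipschitz, so it exceeds its mean by $t$ with probability at most $e^{-t^2/4}$ \cite{bgl}. This proves \eqref{eq:tail} for $\tilde{\m Y}$.

Conditioned on having norm at most $K\tau$, the two matrices have the same law. We may thus couple them so that the event
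\begin{equation}
\label{eq:Omega}
\Omega=\{\m Y=\tilde{\m Y},\ \|\m Y\|\le K\tau\}
\end{equation}
has probability at least $1-n^{-10}$.

\emph{Additive perturbations.} For every fixed Hermitian $\m D$, we claim that
\begin{equation}
\label{eq:additive}
(1-C\epsilon)v_{L,i}\le\Var x_i(\tilde{\m Y}+\m D)\le1+C\epsilon.
\end{equation}
The upper bound is the Poincar\'e inequality \cite{bgl} under \eqref{eq:pinch}, since $x_i$ is $1$-Lipschitz.

For the lower bound, replace $\m D$ by $\m U\m D\m U^\He$, with $\m U$ uniformly distributed and independent of $\tilde{\m Y}$. The law of the eigenvalues is unchanged. The new matrix has an invariant density $e^{-\Phi}$ that is a mixture of translates of the density of $\tilde{\m Y}$. The Hessian $\nabla^2\Phi$ is a conditional mean of the Hessians in \eqref{eq:pinch} minus a covariance matrix. So $\nabla^2\Phi\preceq(1+C\epsilon)\m I$. Now apply Lemma \ref{lem:compare} with $Q$ the law of $\m H/\sqrt{1+C\epsilon}$.

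If $\m D$ is a multiple of $\m I$, apply the lemma instead with $P$ the law of $\m H/\sqrt{1-C\epsilon}$ and $Q$ the law of $\tilde{\m Y}$. This improves the upper bound in \eqref{eq:additive} to $(1+C\epsilon)v_{L,i}$.

\emph{Reduction to an additive perturbation.} Let $J$ be the interval of numbers $w$ with $|w/\lambda_i-1|\le K\epsilon$. For $w\in J$, define
\[
\mu_w=x_i\big(\tilde{\m Y}+\sqrt n\,(\m I-w\m R^{-1})\big).
\]
The $i$th eigenvalue of $\m I-w\m R^{-1}$ is $1-w/\lambda_i$. Also, $\hat{\m R}$ lies between $(1\pm\|\m Y\|/\sqrt n)\m R$, and it is positive definite. Monotonicity of eigenvalues gives
\begin{equation}
\label{eq:crude}
\begin{gathered}
\big|\mu_w-\sqrt n\,(1-w/\lambda_i)\big|\le\|\tilde{\m Y}\|,\\
|l_i/\lambda_i-1|\le\|\m Y\|/\sqrt n.
\end{gathered}
\end{equation}

On $\Omega$, the number $r=\mu_w/\sqrt n$ is the $i$th eigenvalue of $\m B-w\m R^{-1}$, and $|r|\le2K\epsilon$. By Sylvester's law of inertia, the $i$th eigenvalue of $\m R^{1/2}(\m B-r\m I)\m R^{1/2}$ equals $w$.

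The spectrum of $\m B$ lies in $[b_-,b_+]$, with $b_\pm=1\pm K\epsilon$. So $\m B-r\m I$ lies between the positive definite matrices $(1-r/b_-)\m B$ and $(1-r/b_+)\m B$. It follows that $w=(1-r/b)\,l_i$ for some $b\in[b_-,b_+]$. Hence, on $\Omega$,
\[
\frac{\sqrt n\,(l_i-w)}{\lambda_i}=\frac{l_i}{b\lambda_i}\,\mu_w=(1+O(\epsilon))\,\mu_w.
\]
Outside $\Omega$, use \eqref{eq:crude}, \eqref{eq:tail} and the Cauchy--Schwarz inequality. We obtain, uniformly in $w\in J$,
\begin{equation}
\label{eq:transfer}
\frac{n\,E(l_i-w)^2}{\lambda_i^2}=(1+O(\epsilon))\,E\mu_w^2+O(n^{-4}).
\end{equation}

The trace of $\m H$ is independent of its traceless part, so $v_{L,i}\ge1/L$. The last term in \eqref{eq:transfer} is therefore $O(\epsilon v_{L,i})$.

For the lower bound in \eqref{eq:range}, take $w=El_i$, which lies in $J$ by \eqref{eq:crude} and \eqref{eq:tail}. Then use $E\mu_w^2\ge\Var\mu_w$ and \eqref{eq:additive}.

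For the two upper bounds, note from \eqref{eq:crude} that the continuous function $E\mu_w$ is nonnegative at the left end of $J$ and nonpositive at the right end. Take $w\in J$ with $E\mu_w=0$. Then $E\mu_w^2=\Var\mu_w$, while $\Var(l_i)\le E(l_i-w)^2$. Apply \eqref{eq:additive}, or its improved form when $\m R=\sigma^2\m I$.

\section{Proof of Lemma \ref{lem:gue}}
\label{app:gue}

We use the following published results, stated in our normalization. Let $\gamma_i=2t_i\sqrt L$ be the semicircle quantile that corresponds to $x_i=x_i(\m H)$, and let $k=\min(i,L+1-i)$.
\begin{enumerate}
\item If $i/L$ has a limit in $(0,1)$, then $x_i-\gamma_i$ is asymptotically normal with mean zero and variance $\log L/(2(1-t_i^2)L)$ \cite[Thm.~1.1]{gustavsson}.
\item If $k\to\infty$ and $k/L\to0$, then $x_i$, after centering, is asymptotically normal with variance a positive constant times $L^{-1/3}k^{-2/3}\log k$ \cite[Thm.~1.2]{gustavsson}.
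\item If $k$ is fixed, then $L^{1/6}x_i$, after centering, has a nondegenerate limit law \cite{tw}.
\item There are constants $c,c',c''>0$ such that, for $L/4\le i\le3L/4$ and $c\le u\le c'L$, the probability that $\sqrt L\,|x_i-\gamma_i|\ge u$ is at most $4\exp(-c''u^2/(\log L+u))$ \cite{dallaporta}.
\end{enumerate}

The variance is lower semicontinuous under convergence in distribution. Every sequence of indices has a subsequence to which 1), 2) or 3) applies. In cases 2) and 3), the squared scale divided by $(\log L)/L$ tends to infinity. Hence $\min_iv_{L,i}\ge(1-o(1))s_L^2$, where $s_L^2=(\log L)/(2L)$. Case 3) also gives the statement on $v_{L,L}$.

For $i=m-1$ and $i=m$, we have $\gamma_i=O(L^{-1/2})=o(s_L)$. So $x_i/s_L$ tends in distribution to a standard normal variable. Its fourth moment is bounded. This follows from 4) for deviations up to $u=c'L$, and beyond that point from 4) at $u=c'L$, the Cauchy--Schwarz inequality and $E\|\m H\|^8\le CL^4$. The first two moments therefore converge, which completes \eqref{eq:vmin}.

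Finally, the nonnegative variable $(x_{m-1}-x_m)/s_L$ has mean tending to zero and a bounded fourth moment. This proves \eqref{eq:gap}.

\section{Proof of Theorem \ref{th:order}}
\label{app:order}

The assumptions give $\epsilon\to0$. For $i<j$ we have $\lambda_j\le\lambda_i$, so \eqref{eq:range} yields
\[
\Gamma(L,n)\le\frac{1+C\epsilon}{\min_iv_{L,i}}.
\]
With \eqref{eq:vmin}, this is the upper bound in \eqref{eq:Gamma}. The noise-only statement follows from Theorem \ref{th:range} and Lemma \ref{lem:gue}.

For the lower bound in \eqref{eq:Gamma}, let $\sigma^2=1$ and
\[
\m R=\operatorname{diag}(1+\sqrt\epsilon,\ldots,1+\sqrt\epsilon,\,1).
\]

\emph{A central eigenvalue.} Let $l'_1\ge\cdots\ge l'_{L-1}$ be the eigenvalues of the leading $(L-1)\times(L-1)$ block of $\hat{\m R}$, and let $i=\lfloor(L-1)/2\rfloor$. Interlacing gives $l'_i\le l_i\le l'_{i-1}$. Hence
\begin{equation}
\label{eq:interlace}
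\sqrt{\Var(l_i)}\le\sqrt{\Var(l'_i)}+\sqrt{E(l'_{i-1}-l'_i)^2}.
\end{equation}
The block is a sample correlation matrix of white data. By Theorem \ref{th:range} and \eqref{eq:vmin}, $n\Var(l'_i)\sim s_L^2$.

Now use the coupling \eqref{eq:Omega} in dimension $L-1$. The gaps of $\tilde{\m Y}$ are dominated by those of $\sqrt2\,\m H$, and the complement of $\Omega$ contributes $O(n^{-4})$ to $nE(l'_{i-1}-l'_i)^2$. By \eqref{eq:gap}, this quantity is $o(s_L^2)$. So \eqref{eq:interlace} gives
\begin{equation}
\label{eq:central}
n\Var(l_i)\le(1+o(1))\,\frac{\log L}{2L}.
\end{equation}

\emph{The smallest eigenvalue.} Replace the last diagonal entry of $\m R$ by $e^\theta$. The Fisher information for $\theta$ is $n$. Changing $\theta$ multiplies the last row of $\m X$ by $e^{\theta/2}$. Therefore $\partial l_L/\partial\theta=l_L|y_L|^2$, where $y_L$ is the last coordinate of the unit eigenvector of $\hat{\m R}$ for $l_L$. The Cram\'er--Rao inequality at $\theta=0$ gives
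\[
n\Var(l_L)\ge\big(E\,l_L|y_L|^2\big)^2.
\]
By \eqref{eq:tail}, $\|\hat{\m R}-\m R\|\le C\epsilon$ with probability tending to one. The smallest eigenvalue of $\m R$ is separated from the others by $\sqrt\epsilon$, which is much larger than $\epsilon$. Hence $l_L\to1$ and $|y_L|\to1$ in probability. By Fatou's lemma, $n\Var(l_L)\ge1-o(1)$. Dividing by \eqref{eq:central} completes the proof.

\end{document}
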